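# Consistent Causal Inference from High-Dimensional Time Series: Exact Thresholds for the PC Algorithm and for All Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

The PC algorithm with partial correlation tests is known to be consistent for a stationary time series with a fixed number of variables, when each pair of variables is $\rho$-mixing with summable coefficients. In this paper, we determine how fast the number of variables $p$ can grow with the length $n$ of the series. Suppose that the mixing coefficients are $O(k^{-a})$ for some $a>0$, that nonzero partial correlations are at least $n^{-d}$ in absolute value, and that $p=n^{b\log_2 n}$. We show that PC with median-of-means covariances is uniformly consistent for $b<a(1-4d^2)/4$, and that no estimator is for larger $b$. The usual PC algorithm has the exact threshold $\frac a4\min\{(1-d)^2,1-4d^2\}$. For finite-valued series with at most $q\ge2$ parents per node, the threshold over all estimators is $a/(2q)$. We also treat strongly mixing processes and the Time-Aware PC algorithm.

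## 1 Introduction

Causal relations between variables are commonly modelled by a directed acyclic graph (DAG). Under faithfulness, observational data identify the Markov equivalence class of the DAG, which is described by a completed partially directed acyclic graph (CPDAG). The PC algorithm [1] estimates the CPDAG through tests of conditional independence. For independent samples, Kalisch and Bühlmann [2] proved its uniform consistency in sparse Gaussian models with polynomially many variables. Harris and Drton [3] extended this to Gaussian copulas.

For dependent samples, the closest work is that of Biswas and Mukherjee [4]. They proved consistency of PC and Time-Aware PC for fixed $p$, assuming summable $\rho$-mixing coefficients for each pair of variables, or an analogous strong mixing condition. The later CITS algorithm [5] is also analysed for fixed $p$. Cordoni and Sancetta [6] allow high dimension when the dynamics are a monotone transform of a Gaussian vector autoregression. Without such a model, Shao's moment inequalities [7] and a union bound would allow polynomially many variables. To our knowledge, the largest admissible dimension has not been determined.

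In this paper we determine it. Write $p=n^{(b+o(1))\log_2 n}$, and let the $\rho$-mixing coefficients be $O(k^{-a})$. In each row below, the worst-case probability of recovering the CPDAG tends to one when $b$ is below the threshold, and to zero when $b$ is above it.

| Setting | Estimator | Threshold for $b$ |
|---|---|---|
| Partial correlations at least $n^{-d}$, four moments | best possible (PC with medians) | $a(1-4d^2)/4$ |
| The same, Gaussian marginal law | PC with Pearson's correlations | $\frac a4\min\{(1-d)^2,1-4d^2\}$ |
| Finite alphabet, in-degree $q\ge2$, fixed signal | best possible | $a/(2q)$ |

Summable coefficients correspond to $a=1$. Thus, for a fixed signal strength, the Gaussian theorem of [4] extends from fixed $p$ to $p=n^{(1/4-\epsilon)\log_2n}$, and the constant $1/4$ is optimal.

The third row requires mixing of sets of $q+2$ variables, and we show that pairwise mixing is insufficient there even for $p=3$. A union bound over all tests would give only $a/(2q+4)$. To reach $a/(2q)$, we prove that $O(p^q)$ correct tests certify the CPDAG, whatever the other tests report.

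Several tools are borrowed. Our tail inequality combines the stopping argument of Hoffmann-Jørgensen [8] with the dyadic decomposition of Rademacher and Menshov. Entrywise median-of-means covariances appear in [9], and median-of-means under strong mixing is studied in [10]. Renewal constructions are a classical source of slowly decaying deviation probabilities; see, for example, [11]. Our finite-valued example uses the familiar ideas of additive secret sharing and planted parities.

## 2 Causal Structure Learning

We begin with notation. Let $\mathbf X_t=(X_{t1},\dots,X_{tp})$ be strictly stationary and observed for $t=1,\dots,n$. Logarithms are to base 2, $L=\log n$, and
$$\log p=(b+o(1))L^2\qquad\text{for some } b\in[0,\infty).$$
An estimator $\hat G$ *succeeds* on a sequence of classes of processes if the infimum of $P(\hat G=G_{CPDAG})$ over the class tends to 1. It *fails* if this infimum tends to 0. Constants $C$ and terms $o(1)$ are uniform over the class.

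### 2.1 Graphical Preliminaries

We write $pa_G$ and $an_G$ for parents and ancestors, with each node counted as its own ancestor. Two nodes are *comparable* if one is an ancestor of the other. An *antichain* is a set of pairwise incomparable nodes. All DAGs below have in-degree at most $q$.

A *query* is a triple $(i,j,S)$ with $i\ne j$, $i,j\notin S$ and $|S|\le q$. A DAG answers it by stating whether $S$ d-separates $i$ and $j$. We use three standard facts [1, 12].

- **(F1)** If $x,y$ are nonadjacent and $y$ is not a descendant of $x$, then $pa_G(x)$ d-separates them. For any nonadjacent pair, this applies in at least one order.
- **(F2)** A path that d-connects $x$ and $y$ given $S$ lies in $an_G(\{x,y\}\cup S)$.
- **(F3)** Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures.

### 2.2 Estimation of the CPDAG

By *PC* we mean the PC algorithm with conditioning sets of size at most $q$. If every query is answered correctly, it returns $G_{CPDAG}$. Indeed, no true edge is deleted, every other edge is deleted by (F1), and the recorded sets are true separators, so the orientation rules are correct [13].

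Our second estimator relies on fewer answers.

**Definition 1.** A query $(i,j,S)$ is *$H$-local* for a DAG $H$ if $\{i,j\}\cup S\subseteq an_H(T)$ for some set $T$ of at most $q$ nodes.

The *local estimator* searches for a DAG $H$ that agrees with the test outcomes on all $H$-local queries, and returns its CPDAG. If there is none, it returns the empty graph. We make no claim about its running time.

### 2.3 Conditional Dependence Tests

For a block length $m$, split the sample into $\lfloor n/m\rfloor$ consecutive blocks and discard the remainder.

In the Gaussian regime, we compute partial correlations $\hat\rho_{i,j|S}$ from a covariance estimate $\hat\Sigma$, and accept independence when $|\hat\rho_{i,j|S}|\le\gamma$. This is equivalent to thresholding Fisher's z-transform. *Pearson PC* uses the sample covariance matrix. *Median PC* uses the entrywise median of the sample covariance matrices of the blocks. An undefined partial correlation is set to zero.

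In the non-Gaussian regime, each block votes for independence if its empirical conditional mutual information is at most $\gamma$. The test follows the majority.

## 3 Consistency from Dependent Samples

The $\rho$-mixing coefficient of a process at lag $k$ is the supremum, over $l$, of the correlation between square-integrable functions of the observations at times $\le l$ and at times $\ge l+k$. Fix $a,K>0$. We call a process *$(a,K)$-mixing* if it is stationary and this coefficient is at most $Kk^{-a}$ for all $k\ge1$.

### 3.1 The General Consistency Framework

The aim of this section is to bound the probability that many blocks are misleading at once. We first record a moment bound of known type [7]. Appendix A proves it with uniform constants.

**Lemma 3.1.** *If $(Y_t)$ is centered and $(a,K)$-mixing, and $s\in\{2,4,8,\dots\}$, then $\|Y_1+\dots+Y_m\|_s\le C(a,K,s)\sqrt m\,\|Y_1\|_s$.*

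Now take an $(a,K)$-mixing process and let $B=\lfloor n/m\rfloor$. Let $E_1,\dots,E_B$ be the translates to successive blocks of an event determined by the first block. Let $N$ count those that occur, and put $\Pi(y)=P(N\ge y)$.

**Lemma 3.2.** *For integers $y,g\ge1$,*
$$\Pi(2y+g)\le \Pi(y)^2+(L+1)K(gm)^{-a}\,\Pi(y).$$

*Proof.* On $\{N\ge y\}$, let $T$ and $T'$ be the $y$-th smallest and $y$-th largest indices of events that occur. Otherwise leave them undefined. If $N\ge2y+g$, then $T<T'-g$.

Let $D=\lceil\log B\rceil\le L+1$. The set $\{(u,v):1\le u<v\le2^D\}$ is the disjoint union of the rectangles $I^-\times I^+$, where $I^-,I^+$ are the left and right halves of a dyadic interval $I$. These intervals form $D$ generations.

Put $x_I=P(T\in I^-)$ and $x_I'=P(T'-g\in I^+)$. The first event depends on blocks up to $\max I^-$, and the second on blocks from $\max I^-+g+1$ onwards. Their intersection therefore has probability at most
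$$x_Ix_I'+K(gm)^{-a}\sqrt{x_Ix_I'}.$$
Since the rectangles are disjoint, $\sum_Ix_Ix_I'\le\Pi(y)^2$. Within each generation, Cauchy–Schwarz gives $\sum_I\sqrt{x_Ix_I'}\le\Pi(y)$. ∎

**Lemma 3.3.** *If $P(E_1)\le n^{-a-1}$, then for all $x\ge1$,*
$$\log\Pi(x)\le-\frac a2\left[\log^2(xm)-\log^2m\right]+CL\log L .$$

*Proof.* We may assume $x\le B$. Put $y_j=2^j(1+j/2)$, so that $y_0=1$ and $y_{j+1}=2y_j+2^j$. Let $J$ be maximal with $y_J\le x$. Then $2^Jm\le n$ and $\log x-\log(L+3)\le J\le\log x$.

For $j<J$ we have $\Pi(y_j)\le\Pi(1)\le n^{-a}\le(2^jm)^{-a}$. Lemma 3.2 gives
$$\Pi(y_{j+1})\le CL\,(2^jm)^{-a}\,\Pi(y_j).$$
Multiply these inequalities and use $\sum_{j<J}(j+\log m)=\frac12[(J+\log m)^2-\log^2m-J]$. ∎

**Theorem 3.1.** *If $P(E_1)\le1/8$ and $m=n^{\mu+o(1)}$ with $0\le\mu<1$, then*
$$\log P(N\ge B/2)\le-\frac a2\,(1-\mu^2-o(1))L^2 .$$

*Proof.* Fix $0<\eta<1-\mu$. Group the blocks into $B'=\lfloor B/B_1\rfloor$ consecutive runs of $B_1=\lceil n^\eta\rceil$ blocks. Call a run bad if at least a quarter of its events occur.

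The sequence of block indicators is $(a,K)$-mixing. By Lemma 3.1 and Markov's inequality, a run is bad with probability at most $CB_1^{-s/2}$. For a large fixed $s$, this is eventually below $n^{-a-1}$.

If fewer than $B'/5$ runs are bad, then $N<B_1(B'/5+B'/4+1)<B/2$ for large $n$. Lemma 3.3, with block length $mB_1$ and $x=B'/5$, now gives the claim with $\mu+\eta$ in place of $\mu$. Let $\eta\downarrow0$. ∎

### 3.2 The Gaussian Regime

Fix $\kappa\ge3$ and $0\le d<1/2$. Let $q\ge1$ and $c,\lambda\in(0,1/2]$ depend on $n$, with $c=n^{-d+o(1)}$ and $q/\lambda=n^{o(1)}$. We assume the following conditions.

- **(C.1)** Every pair $(X_{ti},X_{tj})_t$ is $(a,K)$-mixing.
- **(C.2)** The variances $\sigma_i^2$ are positive and finite, and $\mathbb E(X_{1i}-\mathbb EX_{1i})^4\le\kappa\sigma_i^4$.
- **(C.3)** There is a DAG $G$ such that, for every query, $\rho_{i,j|S}=0$ if $S$ d-separates $i$ and $j$, and $|\rho_{i,j|S}|\ge c$ otherwise.
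- **(C.4)** Principal submatrices of the correlation matrix of order at most $q+2$ have all eigenvalues at least $\lambda$.

Let $\mathcal P_n$ be this class, and let $\mathcal G_n$ be the subclass in which $\mathbf X_1$ is Gaussian. Joint Gaussianity across time is not assumed. On $\mathcal G_n$, (C.3) is a strong faithfulness condition as in [2]. Put
$$\Delta=\frac{c\lambda}{10(q+2)}=n^{-d+o(1)},\qquad b^*(d)=\frac a4(1-4d^2),\qquad b_P(d)=\frac a4\min\{(1-d)^2,1-4d^2\}.$$

As in [3], we first reduce the problem to entrywise errors.

**Lemma 3.4.** *If $|\hat\Sigma_{ij}-\Sigma_{ij}|\le\Delta\sigma_i\sigma_j$ for all $i,j$, then the test with $\gamma=c/2$ answers every query correctly.*

*Proof.* Rescale so that $\sigma_i=1$. Put $A=\{i,j\}\cup S$ and $\epsilon=c/10$. The operator norm of $\hat\Sigma_A-\Sigma_A$ is at most $\epsilon\lambda$, so
$$(1-\epsilon)\Sigma_A\preceq\hat\Sigma_A\preceq(1+\epsilon)\Sigma_A.$$
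Schur complements are monotone and homogeneous, so the same holds for the $2\times2$ partial covariance matrices given $S$. After scaling the population matrix to unit diagonal, corresponding entries differ by at most $\epsilon$. Hence $|\hat\rho_{i,j|S}-\rho_{i,j|S}|\le2\epsilon/(1-\epsilon)<c/2$. ∎

In the next two proofs, the variables are standardized. The $(i,j)$ entry of a sample covariance matrix is then within $\Delta$ of $\Sigma_{ij}$ whenever the sample means of
$$X_{ti}X_{tj}-\Sigma_{ij},\qquad X_{ti},\qquad X_{tj}\tag{1}$$
are all at most $\Delta/2$ in absolute value.

**Lemma 3.5.** *Assume (C.1), and let $\mathbf X_1$ be Gaussian. For any $\Delta=n^{-d+o(1)}\le1$, the sample covariance matrix satisfies*
$$\log P(|\hat\Sigma_{ij}-\Sigma_{ij}|>\Delta\sigma_i\sigma_j)\le-(2b_P(d)-o(1))L^2 .$$

*Proof.* Let $Y_t$ be one of the sequences in (1). Fix $\eta>0$ with $d'=d+2\eta<1/2$. Call a dyadic interval $I\subseteq[1,n]$ bad if $|\sum_{t\in I}Y_t|>n^\eta\sqrt{|I|}$. By Lemma 3.1, each interval is bad with probability at most $n^{-a-1}$ for large $n$. Since $Y_t$ has exponential tails, no singleton is bad, outside an event of probability at most $Cne^{-n^\eta/C}$.

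Partition $[1,n]$ into dyadic intervals of distinct lengths, and halve bad intervals until none remains. Each final interval is either an initial one or a half of a bad one. If $N_m$ counts the bad intervals of length $m$, this gives
$$\Big|\sum_{t\le n}Y_t\Big|\le4n^{1/2+\eta}+2n^\eta\sum_{m\text{ dyadic}}N_m\sqrt m .$$
For large $n$, the left side can thus exceed $n\Delta/2$ only if $N_m\ge n^{1-d'}m^{-1/2}\ge1$ for some $m=n^\mu$. Since $N_m\le n/m$, this forces $\mu\le2d'$. By Lemma 3.3, the log-probability of this event is at most
$$-\frac a2\left[(1-d'+\mu/2)^2-\mu^2\right]L^2+CL\log L .$$
The bracket is concave in $\mu$. Its values at $0$ and $2d'$ are $(1-d')^2$ and $1-4d'^2$. Sum over the at most $L+1$ values of $m$, and let $\eta\downarrow0$. ∎

**Theorem 3.2.** *Take $\gamma=c/2$.*

1. *If $b<b^*(d)$, Median PC with $m=\lceil L/\Delta^2\rceil$ succeeds on $\mathcal P_n$.*
2. *If $b<b_P(d)$, Pearson PC succeeds on $\mathcal G_n$.*

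*The error probabilities are at most $2^{-2(b^*(d)-b-o(1))L^2}$ and $2^{-2(b_P(d)-b-o(1))L^2}$, respectively.*

*Proof.* Apply Lemma 3.1 with $s=2$ to (1). A block estimate of $\Sigma_{ij}$ errs by more than $\Delta$ with probability at most $C/(m\Delta^2)\le C/L$. If the median errs by more than $\Delta$, then so do at least half of the blocks. Part 1 follows from Theorem 3.1 with $\mu=2d$, a union bound over $p^2$ entries, and Lemma 3.4. Part 2 follows in the same way from Lemma 3.5. ∎

**Remark 3.1.** Mixing coefficients are nonincreasing, so the summability assumed in [4] implies (C.1) with $a=1$. For a fixed process with a nonsingular faithful Gaussian marginal law, take $q=p$ and $c=\lambda=1/L$. Part 2 then recovers the Gaussian consistency theorem of [4]. It does so for every $a>0$, with a threshold that does not involve the unknown signal. By Borel–Cantelli, the output is almost surely correct for all large $n$.

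### 3.3 The Non-Gaussian Regime

Here pairwise mixing is not enough.

**Example 3.1.** On $\{\pm1\}^3$, let
$$P_\pm(x,y,z)=\tfrac18\left[(1+xz/2)(1+yz/2)\pm xyz/8\right].$$
Both laws are faithful to a complete DAG, and they have the same bivariate marginals. Their average is faithful to $X\leftarrow Z\to Y$. Choose a fair sign once, and then sample independently from the corresponding law. Every pair of coordinates of this process is i.i.d. An estimator that is consistent under i.i.d. sampling from $P_+$ and from $P_-$ converges to the wrong graph for this process. For the same reason, the consistency of the Hilbert–Schmidt statistic, stated in [4] under pairwise mixing, needs a stronger hypothesis.

Now fix $q\ge2$, $\omega\ge4$ and $c>0$. Let $\mathcal D_n$ be the class defined by the following conditions.

- **(D.1)** Every set of at most $q+2$ coordinates forms an $(a,K)$-mixing process.
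- **(D.2)** Each coordinate takes at most $\omega$ values, and the law of $\mathbf X_1$ is Markov with respect to a DAG $G$.
- **(D.3)** For every query that is not a d-separation in $G$, the conditional mutual information satisfies $I(X_{1i};X_{1j}\mid X_{1S})\ge c$.

The next lemma shows that there are few local queries.

**Lemma 3.6.** *Under (D.2) and (D.3), every node has at most $1+c^{-1}\log\omega$ ancestors. Consequently, there are at most $Cp^q$ $G$-local queries.*

*Proof.* Drop the time index. Order the proper ancestors of $j$ topologically, and let $U(u)$ be the set of those preceding $u$. A directed path from $u$ to $j$ avoids $pa_G(u)$, so $I(X_u;X_j\mid X_{pa_G(u)})\ge c$. Since $X_u$ is independent of $X_{U(u)}$ given its parents,
$$I(X_u;X_j\mid X_{U(u)})=I(X_u;X_j,X_{U(u)}\mid X_{pa_G(u)})\ge c .$$
By the chain rule, the left sides sum to at most the entropy of $X_j$, which is at most $\log\omega$. Thus each of the $O(p^q)$ sets $T$ in Definition 1 accounts for boundedly many queries. ∎

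We now show that local queries suffice. The difficulty is that two candidate graphs have different local queries, so a conflict must be found among the queries they share.

**Lemma 3.7.** *Let $q\ge2$. If $G$ and $G'$ agree on every query that is local for both, then they are Markov equivalent.*

*Proof.* Primes refer to $G'$. A query supplied by (F1) is local for the graph that supplies it, with $T=\{x,y\}$. Steps 1 and 2 also hold with the graphs exchanged.

*Step 1. If $x\to z\leftarrow y$ in $G$, and $x,z,y$ is an unshielded triple in $G'$, then $z$ is a collider on that triple.*

Otherwise, the separator $S$ of $x,y$ supplied by (F1) in $G'$ contains $z$. The query $(x,y,S)$ is then $G$-local with $T=S$. But $S$ does not d-separate $x$ and $y$ in $G$, a contradiction.

*Step 2. Suppose that $x\to y$ in $G$, that $x,y$ are nonadjacent in $G'$, and that (F1) supplies the separator $S$ in $G'$. Then $|S|=q$, and $S\cup\{y\}$ is an antichain in $G$.*

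The graphs disagree on $(x,y,S)$, so this query is not $G$-local. Its nodes lie in $an_G(S\cup\{y\})$. If either assertion failed, at most $q$ nodes would generate this ancestral set.

*Step 3. If $i\to j$ in $G$, and $i,j$ are nonadjacent in $G'$, then $j\notin an'(i)$.*

Suppose that $j\in an'(i)$, and put $R=pa_G(j)$. By Step 2, no $s\in pa'(i)$ is comparable with $j$ in $G$. Hence $R$ d-separates $j$ and $s$ in $G$, by (F1). The query $(j,s,R)$ is also $G'$-local with $T=R$, because $i\in R$ and $j,s\in an'(i)$. Therefore
$$R\text{ d-separates } j\text{ from every } s\in pa'(i)\text{ in } G'.\tag{2}$$

Let $R_0=(R\cap an'(i))\setminus\{i\}$. The query $(i,j,R_0)$ is local for both graphs, and $i,j$ are adjacent in $G$. So some path in $G'$ d-connects $j$ to $i$ given $R_0$. By (F2) it lies in $an'(i)$, so its last edge is $s\to i$ for some $s\ne j$.

Consider the subpath from $j$ to $s$. Its noncolliders lie in $an'(i)\setminus(R_0\cup\{i\})$, and hence outside $R$. Its colliders lie in $an'(R_0)\subseteq an'(R)$. This contradicts (2).

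*Step 4. Nodes adjacent in $G$ are adjacent in $G'$.*

Call $j$ *disputed* if some $i\in pa_G(j)$ is not adjacent to $j$ in $G'$. Suppose that disputed nodes exist, and let $j$ be the first one in a topological order of $G'$. By Step 3, (F1) supplies $pa'(j)$ as a separator of $i,j$. By Step 2, there is $s\in pa'(j)$ that is incomparable with $j$ in $G$.

Thus $s\to j$ in $G'$, while (F1) supplies $pa_G(s)$ as a separator of $s,j$ in $G$. By Step 2 with the graphs exchanged, $pa_G(s)$ has $q\ge2$ elements, and $pa_G(s)\cup\{j\}$ is an antichain in $G'$.

Take distinct $x,y\in pa_G(s)$. Since $s$ precedes $j$, it is not disputed, so both $x$ and $y$ are adjacent to $s$ in $G'$. By the antichain property, they are not adjacent to each other in $G'$, and neither is a parent of $s$ there. Hence $x\leftarrow s\to y$ is unshielded in $G'$, contradicting Step 1.

By symmetry, the skeletons agree. By Step 1, so do the v-structures. Now apply (F3). ∎

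**Theorem 3.3.** *Use the majority test with $m=\lceil L\rceil$ and $\gamma=c/2$. If $b<a/(2q)$, the local estimator succeeds on $\mathcal D_n$. If $b<a/(2q+4)$, so does PC.*

*Proof.* Conditional mutual information is a uniformly continuous function of at most $\omega^{q+2}$ cell probabilities. By Lemma 3.1, each cell frequency in a block has variance $O(1/m)$. So for large $n$, each block votes wrongly with probability at most $1/8$. By Theorem 3.1, each test errs with probability at most $2^{-(a/2-o(1))L^2}$. A union bound over at most $p^{q+2}$ queries proves the statement about PC.

If $qb<a/2$, Lemma 3.6 shows that all $G$-local queries are answered correctly with probability tending to one. On that event, $G$ qualifies in the search. Any other qualifying DAG agrees with $G$ on the queries local for both, so it has the same CPDAG by Lemma 3.7. ∎

## 4 Optimality of the Thresholds

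We will construct processes that imitate a wrong graph over long stretches of time. Shorter imitations are made frequent enough that a long one is hard to predict from its beginning. This keeps the mixing coefficients small.

### 4.1 Segment Processes

Fix $\beta>a/2$ and integers $\ell_0=\ell_0(n)\to\infty$. Put
$$\varepsilon=n^{-4a-3},\qquad w(\ell)=\varepsilon\,2^{-\beta[\log^2\ell-\log^2\ell_0]_+}.$$
Cut $\mathbb Z$ between consecutive integers independently with probability $1/n$. Each resulting segment independently receives a mark from a finite set containing $0$. A segment of length $\ell$ receives the mark $s$ with probability $\pi_s(\ell)$. Given all cuts and marks, the observations are independent, with law $Q_s$ in a segment marked $s$. The resulting process is stationary.

**Lemma 4.1.** *Suppose that the following hold for a constant $C_0$.*

1. *There are at most $C_0$ marks. For each $s\ne0$, there are $\nu_s\in(0,1]$ and $e_s\ge1$, possibly depending on $n$, such that $C_0^{-1}\le\pi_s(\ell)/(\nu_sw(\ell)^{e_s})\le C_0$ for all $\ell$.*
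2. *For all $s$, $Q_s\ll Q_0$ and $\int(dQ_s/dQ_0)^2\,dQ_0\le n^{1/\ell_0}$.*

*Then the process is $(a,K)$-mixing for all large $n$.*

The proof is in Appendix B.

We will also use the following observation. Suppose that the variables form independent groups, with independent priors on their graphs. The posterior then factorizes. So the best probability of recovering all the graphs is the product of the best probabilities for the groups.

### 4.2 The Gaussian Regime

**Theorem 4.1.**

1. *If $b>b^*(d)$, every estimator fails on $\mathcal G_n$.*
2. *If $b>b_P(d)$, Pearson PC fails on $\mathcal G_n$ for every choice of $\gamma$, even a data-dependent one.*

*Proof.* **The construction.** Let $0<\varrho\le1/2$, and let $\phi$ be the standard normal law. For independent standard normal $W,Z'$, put $Z=\sqrt\varrho\,W+\sqrt{1-\varrho}\,Z'$. Choose $R$ with $P(|Z|>R)=n^{-2}$, so that $e^{R^2/2}\le n^2$. If $|Z|>R$, redraw it independently from $\phi$ conditioned on $\{|z|>R\}$. The result is still standard normal.

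Write its conditional density given $W=v$, relative to $\phi$, as $1+\psi(x,v)$. This density is at most $(1-\varrho)^{-1/2}e^{R^2/2}$ for $|x|\le R$, and at most $n^2$ otherwise. Thus $-1\le\psi\le2n^2$, and $\psi$ has $\phi$-integral zero in each argument.

Take $\ell_0=\lceil\varrho^{-2}\log L\rceil$, a length $\ell_1\in[\ell_0,n]$, and a group of $p_0=\lceil w(\ell_1)^{-1/2}\rceil$ variables. Then
$$\log p_0=\frac\beta2\left[\log^2\ell_1-\log^2\ell_0\right]+O(L).\tag{3}$$
In a segment of length $\ell$, the variables receive independent coefficients $s_i$, each nonzero with probability $\sqrt{w(\ell)}$. A nonzero coefficient equals $1$ with probability $1/(2n^2+1)$, and equals $-1/(2n^2)$ otherwise. Hence $\mathbb Es_i=0$.

At each time, draw a fresh standard normal $W_t$. Then draw the $X_{ti}$ independently with densities $1+s_i\psi(\cdot,W_t)$ relative to $\phi$. We call this a *null group*.

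Averaging over the $s_i$ shows that $\mathbf X_t\sim N(0,I)$, so the true graph is empty. Averaging over $W_t$ instead shows that each coordinate is i.i.d. It also shows that, within a segment, a pair has density
$$1+s_is_j\Psi(x,y),\qquad\Psi(x,y)=\int\psi(x,v)\psi(y,v)\,\phi(dv),$$
relative to $\phi\otimes\phi$. So the pair is a segment process with mark $s_is_j$, and condition 1 of Lemma 4.1 holds with $e_s=1$.

The law with density $1+\Psi$ arises from the bivariate normal law with correlation $\varrho$ by applying a $\phi$-preserving Markov kernel to each coordinate. Since $\int\Psi=0$, Jensen's inequality gives, for $|s|\le1$,
$$\int(1+s\Psi)^2\le\int(1+\Psi)^2\le\frac1{1-\varrho^2}\le e^{2\varrho^2}\le n^{1/\ell_0}$$
for large $n$. Thus (C.1) holds.

Let $E_*$ be the following event:

- $[1,\ell_1]$ is a segment with exactly two nonzero coefficients, both equal to 1;
- if $\ell_1<n$, then $[\ell_1+1,n]$ lies in one segment in which these two variables have coefficient 0.

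The probability of exactly two nonzero coefficients in the first segment tends to $1/(2e)$. Therefore $P(E_*)\ge n^{-6}/C\ge n^{-7}$. Given $E_*$, the two selected series undergo no redrawing with probability at least $1-2/n$. Before redrawing, they form independent Gaussian pairs with correlation $\varrho$ up to time $\ell_1$, and correlation 0 afterwards.

**Part 1.** Take $\varrho=c$ and $\ell_1=n$. By (3), $\log p_0=\frac\beta2(1-4d^2+o(1))L^2$. Choose $\beta$ close enough to $a/2$ that $n^8p_0\le p$ eventually.

An *alternative group* consists of i.i.d. Gaussian vectors with unit variances, in which one uniformly chosen pair has correlation $c$ and all other correlations vanish. Given $E_*$, the sample from a null group is within total variation $2/n$ of a sample from an alternative group. With equal prior weights, the Bayes error for distinguishing the two is therefore at least $n^{-7}(1-2/n)/2$.

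Take $n^8$ independent groups, each null or alternative with probability $1/2$. Let the remaining coordinates be independent Gaussian white noises. Every resulting process lies in $\mathcal G_n$: its graph is a matching, its correlation matrix has eigenvalues at least $1/2$, and pairs from different groups are i.i.d. The CPDAG determines the type of every group. So the Bayes probability of success is at most $(1-n^{-7}/4)^{n^8}\to0$.

**Part 2.** We have $b_P(d)<b^*(d)$ only for $0<d<2/5$, so by Part 1 we may assume that $d$ is in this range. Take $\varrho=1/2$, $\ell_1=\lceil10cn\rceil$ and $d'=2d/3$. Choose $\beta>a/2$ with
$$\beta(1-d)^2/2<\min\{b,\,b_P(d')\}.$$
By (3), there is room for $n^8$ independent null groups and one further independent i.i.d. Gaussian pair with correlation $c$. Fill the remaining coordinates with white noise as before. With probability tending to one, the sample correlations have three properties.

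(a) The true edge has $|\hat\rho|\le2c$. This holds because $c\sqrt n\to\infty$.

(b) Some nonadjacent pair $i,j$ has $\hat\rho_{i,j}\ge4c$. Indeed, given $E_*$, the selected pair has sample correlation $\ell_1/(2n)+O_P(n^{-1/2})$. So each group independently supplies such a pair with probability at least $n^{-7}/2$.

(c) All off-diagonal sample correlations are at most $Cn^{-d'}$ in absolute value. Within null groups, use Lemma 3.5 at $d'$ and a union bound over $n^8p_0^2$ entries. Every other nonadjacent pair consists of independent Gaussian white noises. For these, use the spherical cap bound $P(|\hat\rho|>x)\le2e^{-(n-1)x^2/2}$.

If $\gamma\ge2c$, then PC deletes the true edge by (a). Suppose that $\gamma<2c$. By (c), the sample correlation matrix of any $S$ with $|S|\le q$ has an inverse of norm at most 2. Conditioning on $S$ therefore changes the $(i,j)$ entry by at most $Cqn^{-2d'}=o(c)$, and it does not increase the diagonal entries. Hence the pair in (b) has $\hat\rho_{i,j|S}\ge3c$ for all such $S$, and PC keeps a false edge. ∎

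**Remark 4.1.** If (C.1) is replaced by a fixed bound on the sum of the mixing coefficients, the exact thresholds are those for $a=1$. Sufficiency follows as in Remark 3.1. For necessity, apply Theorem 4.1 with $a$ slightly larger than 1 and $K$ small.

### 4.3 The Non-Gaussian Regime

**Theorem 4.2.** *There is $c_0(q)>0$ such that, if $c\le c_0(q)$ and $b>a/(2q)$, every estimator fails on $\mathcal D_n$.*

*Proof.* Choose $\beta\in(a/2,qb)$, $\ell_0=\lceil\log L\rceil$ and $p_0=\lfloor p/n^3\rfloor$.

**The marginal law.** For a $q$-element set $M\subset\{1,\dots,p_0\}$, let
$$\mathcal C_M=\Big\{(z,v)\in\mathbb F_2\times\mathbb F_2^{p_0}:\ z=\sum_{j\in M}v_j\Big\}.$$
Draw $(Z,V)$ uniformly from $\mathcal C_M$. Put $X_j=(V_j,Z+\zeta_j)\in\mathbb F_2^2$, where the $\zeta_j$ are independent Bernoulli$(1/4)$ variables.

Let $G_M$ be a DAG that is complete on $M$ and in which every other node has parent set $M$. Given $X_M$, the bit $Z$ is known and the other variables are independent. So the law of $X$ is Markov with respect to $G_M$.

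A query with $S=M$ is a d-separation. For any other query we have $S\not\supseteq M$, so $V_S$ is independent of $(Z,\zeta)$. Given $X_S$, the bit $Z$ is then nondegenerate, and the second components of $X_i$ and $X_j$ are dependent. For fixed $q$, only finitely many laws of $(X_i,X_j,X_S)$ arise. Hence (D.3) holds with some $c_0(q)>0$.

**The process.** In a segment of length $\ell$, let $r=r(\ell)=\lceil\log(1/w(\ell))\rceil$. Draw $u_0,\dots,u_r$ independently and uniformly from $\mathcal C_M$. Within the segment, draw the $(Z_t,V_t)$ independently and uniformly from $u_0+\operatorname{span}(u_1,\dots,u_r)$, and use fresh noises $\zeta_{tj}$. The uniform shift $u_0$ ensures that the marginal law is the one above.

Fix a set $I$ of at most $q+2$ coordinates. Let $\mathcal C'$ be the projection of $\mathcal C_M$ onto $(z,v_I)$, which has dimension at most $q+3$. Mark each segment by the projection of its affine space, and let $\mathcal C'$ itself be the mark 0.

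For large $n$ we have $r\ge q+3$. Then $r$ uniform vectors span a binary space of dimension at most $q+3$ with probability at least $\prod_{h\ge1}(1-2^{-h})>1/4$. So a given affine subspace of codimension $e$ is the mark with probability between $\frac14\,2^{-(r+1)e}$ and $2^{-(r+1)e}$. This verifies condition 1 of Lemma 4.1, with $e_s=e$ and $\nu_s=1$. Condition 2 follows from $Q_s\le2^{q+3}Q_0$. Thus (D.1) holds.

**The error.** Let $M$ be uniformly distributed. The event that $[1,n]$ is a segment is independent of $M$, and has probability at least $1/(3n^2)$. On this event, the sample depends on $M$ only through $u=(u_0,\dots,u_r)$, where $r=r(n)\le\beta L^2+O(L)$.

There are at most $2^{(p_0+1)(r+1)}$ values of $u$. Each has probability at most $2^{-p_0(r+1)}$ under every $M$. So even an estimator that sees $u$ finds $M$ with probability at most
$$2^{r+1}\Big/\binom{p_0}q\le2^{(\beta-qb+o(1))L^2}\to0 .$$
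The skeleton of $G_M$ determines $M$. Hence the Bayes error is at least $1/(6n^2)$ for large $n$.

Finally, take $n^3$ independent groups, and fill the remaining coordinates with independent i.i.d. sequences. By the Csáki–Fischer theorem [14, Section 5], the $\rho$-mixing coefficient of a vector of independent processes is the maximum of their coefficients. The combined process therefore lies in $\mathcal D_n$. The Bayes probability of success is at most $(1-1/(6n^2))^{n^3}\to0$. ∎

## 5 Corresponding Results under Strong Mixing

For fixed $p$, the two notions of pairwise mixing lead to the same conclusion in [4]. In high dimension they do not. Let $\alpha_{ij}(k)$ be the supremum of $|P(A\cap A')-P(A)P(A')|$ over past and future events of the pair $(i,j)$ at lag $k$. Replace (C.1) and (C.2) by the following conditions.

- **(C.1)\*** $\alpha_{ij}(k)\le Kk^{-a}$ for all $i,j,k$.
- **(C.2)\*** The standardized coordinates have absolute moments of order $2\delta$ at most $\kappa$. Here $\delta>2$, $a(1-2/\delta)>1$, and $\kappa$ is at least the standard normal value.

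**Theorem 5.1.** *Under (C.1)\*, (C.2)\*, (C.3) and (C.4), some estimator succeeds if and only if $p=o(n^{a/2})$. In that case, Median PC with $\gamma=c/2$ and a suitable fixed number of blocks succeeds.*

*Proof.* Put $\eta=1/2-d$, fix an integer $v\ge a/\eta$, and use $4v$ blocks of length $m=\lfloor n/(4v)\rfloor$. Davydov's inequality [15] states that $|\mathrm{cov}(U,U')|\le C\alpha^{1-2/\delta}\|U\|_\delta\|U'\|_\delta$, where $\alpha$ is the strong mixing coefficient between $U$ and $U'$. Applied to (1), it shows that a standardized block entry errs by more than $\Delta$ with probability at most $C/(n\Delta^2)\le n^{-\eta}$.

If the median errs, then some $v$ blocks of equal parity err. For given blocks, induction bounds the probability of this by $n^{-\eta v}+vKm^{-a}\le Cn^{-a}$. By Lemma 3.4, the total error is at most $Cp^2n^{-a}$.

Conversely, suppose that $pn^{-a/2}$ is bounded away from zero along a subsequence. Modify the null group of Theorem 4.1 by taking
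$$w\equiv\varepsilon_0n^{-a},\qquad p_0=\min\{p,\lceil w^{-1/2}\rceil\},\qquad\psi(x,y)=\sqrt{\pi c/2}\;\mathrm{sgn}(xy),$$
and by letting the nonzero coefficients be fair signs. The marginal law is still $N(0,I)$.

A cut between times $0$ and $k$ makes the past and future of a pair independent, without changing their laws. Without a cut, they are independent given one mark, which is nonzero with probability $w$. Hence $\alpha_{ij}(k)\le we^{-k/n}\le Kk^{-a}$ for small $\varepsilon_0$.

With probability bounded away from zero, $[1,n]$ lies in one segment with exactly two nonzero coefficients, both equal to 1. The sample is then i.i.d. from a law in the class with one edge, of correlation $c$. So the Bayes error between the null group and the uniform mixture of these laws is bounded away from zero. ∎

## 6 The Time-Aware PC Algorithm

For fixed integers $\tau,r\ge1$, Time-Aware PC [4] applies PC to the windows
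$$\boldsymbol\chi_t=(\mathbf X_{1+(t-1)r},\dots,\mathbf X_{\tau+(t-1)r}).$$
It then maps the estimated CPDAG to a rolled graph on the $p$ variables.

**Corollary 6.1.** *Suppose that $\mathbf X_t$ satisfies the mixing condition of Theorem 3.2 or 3.3, and that $\boldsymbol\chi_1$ satisfies the remaining conditions of that theorem. Then its conclusions hold for the CPDAG of the windows and for the rolled graph, with the same bounds on $b$.*

*Proof.* Any $h$ coordinates of $\boldsymbol\chi_t$ involve at most $h$ coordinates of $\mathbf X_t$. Windows at lag $k\ge2\tau$ are separated by $kr-\tau+1\ge k/2$ time steps. So the mixing condition holds for $\boldsymbol\chi_t$ with constant $\max\{2^aK,(2\tau)^a\}$. The dimension and sample size change by constant factors, which does not affect $b$ or $d$. Finally, the rolled graph is a function of the CPDAG. ∎

## 7 Conclusion

Under polynomial $\rho$-mixing, the CPDAG can be recovered for quasi-polynomially many variables, and we have found the exact constant in the exponent. In the Gaussian regime, Median PC attains it. Pearson PC attains it precisely when $d=0$ or $d\ge2/5$. For finite-valued series with a fixed signal, the constant is $a/(2q)$, and the local estimator attains it. In that regime, we have not determined the exact threshold of PC itself, nor the threshold for a polynomially vanishing signal.

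## Appendix A. Proof of Lemma 3.1

Assume $\|Y_1\|_s=1$, and let $A_m=\|\sum_{t\le m}Y_t\|_s$. Put $U=\sum_{t\le m}Y_t$ and $U'=\sum_{m+g<t\le2m+g}Y_t$. Then $A_{2m}\le\|U+U'\|_s+2g$.

For $s=2$, take $g=\lceil m^{1/4}\rceil$. This gives
$$\frac{A_{2m}}{\sqrt{2m}}\le(1+Km^{-a/4})\frac{A_m}{\sqrt m}+4m^{-1/4},$$
so $A_m/\sqrt m$ is bounded along powers of two.

For $s\ge4$, assume the result for $s/2$. Mixing gives $\mathbb E|UU'|^{s/2}\le Cm^{s/2}+Kg^{-a}A_m^s$. By Hölder's inequality, each mixed moment in the expansion of $\mathbb E(U+U')^s$ is at most $(\mathbb E|UU'|^{s/2})^{2/s}A_m^{s-2}$. Therefore
$$\mathbb E(U+U')^s\le2A_m^s+2^s\left[CmA_m^{s-2}+(Kg^{-a})^{2/s}A_m^s\right]\le3A_m^s+Cm^{s/2},$$
where we fixed a large $g$ and used Young's inequality. Hence $A_{2m}\le3^{1/s}A_m+C\sqrt m$. Since $3^{1/s}<\sqrt2$, the ratio $A_m/\sqrt m$ is again bounded along powers of two.

In both cases, binary expansion and the triangle inequality extend the bound to all $m$. ∎

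## Appendix B. Proof of Lemma 4.1

Let $f,f'$ be centered functions of unit variance of the observations at times $\le0$ and $\ge k$, respectively. Let $\sigma,\sigma'$ be the marks of the segments containing $0$ and $k$. Let $D$ count the times $\le0$ in the first segment, and let $D'$ count the times $\ge k$ in the second. The variables $D$, $D'$ and the cuts between $0$ and $k$ are independent.

Given $(D,\sigma,D',\sigma')$, the past and future are independent. Their laws depend only on $(D,\sigma)$ and $(D',\sigma')$, respectively. Thus $\mathbb Eff'=\mathbb EFF'$, where
$$F=F(D,\sigma)=\mathbb E[f\mid D,\sigma],\qquad F'=\mathbb E[f'\mid D',\sigma'].$$
Given all cuts, each mark is nonzero with probability at most $C\varepsilon$.

**Lags $k\ge n^2$.** Since $w$ is nonincreasing, $\pi_s(\ell)\le C\pi_s(x)$ for all $s$ and all $\ell\ge x$. Also $P(\sigma=s\mid D=x)\ge\pi_s(x)/n$, by considering a cut immediately after 0. Hence the conditional second moment of $F$, given the cuts between $0$ and $k$, is at most $Cn$. The same holds for $F'$.

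Let $\Gamma$ and $\Gamma'$ be the events that there is a cut among the first and among the last $\lfloor k/2\rfloor$ of these $k$ positions. Each fails with probability $z\le e^{-\lfloor k/2\rfloor/n}$. The variables $F1_\Gamma$ and $F'1_{\Gamma'}$ are independent, and their means are at most $\sqrt z$ in absolute value. So, for large $n$,
$$|\mathbb EFF'|\le z+Cnz\le C\sqrt k\,e^{-\sqrt k/3}\le Kk^{-a}.$$

**Lags $k<n^2$.** Write $F=F_0+F_1+F_2$, where
$$F_0=F(D,0),\qquad F_2=F\,1\{\sigma\ne0,\ D>\ell_0\},$$
and decompose $F'$ likewise. Then $\mathbb EF_0^2\le2$ and $\mathbb EF_2^2\le1$.

Put $\Phi(x)^2=n\,\mathbb E[f^2\mid D=x,\sigma=0]$, so that $\mathbb E\Phi(D)^2\le2n$. Given $D=x\le\ell_0$, changing the mark from $0$ to $s$ changes the law of the past by a likelihood ratio with second moment at most $n$, by condition 2. Cauchy–Schwarz gives $|F(x,s)|\le\Phi(x)$ for such $x$. Hence $|F_1|\le2\Phi(D)1\{\sigma\ne0\}$, and $\mathbb EF_1^2\le Cn\varepsilon$.

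The variables $F_0$ and $F_0'$ are independent. Let $\Omega$ be the event that $0$ and $k$ lie in the same segment. Off $\Omega$, the two marks are independent given the cuts. Since a nonzero mark has conditional probability at most $C\varepsilon$, Cauchy–Schwarz shows that
$$|\mathbb EF_2|,\qquad|\mathbb EF_2F_0'|,\qquad\mathbb E|F_2F_2'|1_{\Omega^c}$$
and their primed counterparts are at most $C\sqrt\varepsilon$. Expanding the covariance, we obtain
$$|\mathbb EFF'|\le C\sqrt{n\varepsilon}+\mathbb E|F_2F_2'|1_\Omega\le\frac Cn\,k^{-a}+\mathbb E|F_2F_2'|1_\Omega .\tag{4}$$

It remains to bound the last term. A given interval of length $\ell$ is a segment marked $s$ with probability $u_s(\ell)=n^{-2}(1-1/n)^{\ell-1}\pi_s(\ell)$. Thus
$$P(D=x,\sigma=s)=U_s(x):=\sum_{h\ge x}u_s(h).$$
Moreover, $P(\Omega,D=x,D'=y,\sigma=s)=u_s(\ell)$ with $\ell=x+y+k-1$. By Cauchy–Schwarz,
$$\big(\mathbb E|F_2F_2'|1_\Omega\big)^2\le\sum_{s\ne0}\ \sum_{x,y>\ell_0}\frac{u_s(\ell)^2}{U_s(x)U_s(y)}.\tag{5}$$

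Up to a factor $C_0$, $u_s$ equals $v(h)=n^{-2}(1-1/n)^{h-1}\nu_sw(h)^{e_s}$. This function of a real variable is decreasing and log-convex on $[\ell_0,\infty)$ once $\ell_0\ge3$. Since $2\beta>a$, we can fix $\eta\in(0,1/2)$ such that $\theta=-\log(1/2+\eta)$ satisfies $a':=2\beta\theta>a$.

Keeping the first $\lfloor\eta\ell\rfloor+1$ terms of its sum gives $U_s(x)\ge C^{-1}\ell\,v(x+\eta\ell)$. By log-convexity and $x+y\le\ell$,
$$U_s(x)U_s(y)\ge C^{-1}\ell^2\,v(2^{-\theta}\ell)^2 .$$
Since $2^{-\theta}\ell>\ell_0$ and $e_s\ge1$, we also have
$$\frac{v(\ell)}{v(2^{-\theta}\ell)}\le\frac{w(\ell)}{w(2^{-\theta}\ell)}=2^{\beta\theta^2}\ell^{-a'} .$$
Each $\ell$ arises from at most $\ell$ pairs $(x,y)$. Hence (5) is at most
$$C\sum_{\ell\ge\max(k,\ell_0)}\ell^{-1-2a'}\le C\ell_0^{-2(a'-a)}k^{-2a}.$$
Together with (4), this gives $|\mathbb Eff'|\le C\big(n^{-1}+\ell_0^{-(a'-a)}\big)k^{-a}$, which is at most $Kk^{-a}$ for large $n$. ∎
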